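\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Online Learning with Local Permutations:\\ The Minimax Regret of Every Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shamir and Szlak (2017) allowed an online learner to move each example of an adversarial sequence by at most $M$ positions, and suggested that this interpolates between adversarial and stochastic learning. We determine the interpolation, up to universal constants, for every class of predictors, every horizon $T$ and every window $M$. Under the absolute loss, the minimax regret is the Rademacher complexity of the class against an adversary with only $n=\lceil T/(M+1)\rceil$ rounds of adaptivity. For a binary class it is $\Theta(\min\{T,\sqrt{TL_n}\})$, where $L_n$ is the number of points that can be shattered in $n$ adaptive rounds. The two endpoints of this formula are the optimal VC and Littlestone bounds, but those two dimensions do not determine the regret in between. The upper bound comes from a mirror descent algorithm that shuffles blindly and handles every convex Lipschitz prediction loss. The lower bound holds even for learners that see upcoming instances and reorder adaptively. The characterization extends to feedback delayed by $\tau$ rounds, at a tight additive cost, once $M\geq 4\tau\lceil\log_2 2\tau\rceil$. Finally, on realizable sequences the relevant number of rounds is of order $n\log(M+2)$, and we determine the optimal mistake bound up to a factor logarithmic in the VC dimension.
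\end{abstract}

\section{Introduction}

The difficulty of sequential prediction is well understood at two extremes. On i.i.d.\ data it is measured by the Rademacher complexity, and a binary class has regret $\Theta(\sqrt{T\cdot\VC})$. On adversarial data it is measured by the sequential Rademacher complexity \cite{RST15}, and a binary class has regret $\Theta(\sqrt{T\cdot\Ldim})$, where $\Ldim$ is the Littlestone dimension \cite{Lit88,BPS09,ABD21}. The extremes can be far apart. Thresholds on the line have VC dimension one and infinite Littlestone dimension.

Shamir and Szlak \cite{SS17} introduced a model that connects them, called Online Learning with Local Permutations (OLLP). The data are adversarial, but the learner may reorder them as long as no example moves by more than $M$ positions. Thus $M=0$ is the adversarial model, and the largest window allows a uniformly random order. They analyzed one application, convex learning with feedback delayed by $\tau$ rounds, and proved a regret bound of $O(\sqrt T(1+\tau/\sqrt M))$ for $M\ge\tau$. They closed by asking where else local permutations interpolate between adversarial and benign learning.

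We answer this question for all classes at once. The answer is that \emph{a window of size $M$ leaves the adversary with $n=\lceil T/(M+1)\rceil$ rounds of adaptivity}. Let $\Rad(n,m)$ be the Rademacher complexity when the instances come in $n$ batches of size $m$, and each batch may depend on the signs of earlier batches. We prove that the minimax regret under the absolute loss satisfies
\[
\tfrac16\,\Rad(n,M+1)\;\le\;R(T,M)\;\le\;11\,\Rad(n,M+1)
\]
for every class of functions into $[-1,1]$. This covers online linear optimization in any geometry. For binary classes we evaluate the complexity with no logarithmic loss, and obtain
\[
R(T,M)=\Theta\Big(\min\big\{T,\sqrt{T\,L_n}\big\}\Big).
\]
Here $L_n$ is the number of points that can be shattered in $n$ adaptive rounds, so $L_1=\VC$ and $\sup_nL_n=\Ldim$. The formula can improve on both obvious strategies, which are to ignore the window or to restart a statistical learner in each window, by a factor of order $\sqrt{\VC}$. We also treat delayed feedback and realizable sequences.

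Earlier work concerns the endpoints or different intermediate models. Fully random order has been studied for convex losses \cite{GKL20,SKM21}. Bernasconi et al.\ \cite{BCC25} show that the VC dimension characterizes learnability in fully random order, and that delay has an additive cost there for finitely many experts. Distribution-dependent sequential complexities for restricted adversaries appear in \cite{RST11}. The closest intermediate rate we know is due to Wu, Grama and Szpankowski \cite{WGS23}. Their instances come from a process with at most $K$ distinct conditional marginals, and their labels are adversarial. They obtain regret $O(\sqrt{KT\cdot\VC\log T})$ in a range of $K$, with a nearly matching lower bound for the worst class of a given VC dimension. Our bounds are for a different model, and match for each individual class. Trees whose nodes carry shattered sets of a fixed size define the op-ranks of Guingona and Hill \cite{GH15}, for which Chase and Freitag \cite{CF18} proved a Sauer--Shelah lemma. The quantity $L_n$ is a variant in which the depth is fixed and the sizes are free.

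Our algorithm follows \cite{SS17} in shuffling blocks and assigning different parts of a block to different copies of mirror descent. The parts double in length, as in \cite{BCC25}. Its regularizers are built from the complexity itself, an idea from \cite{SST11,RSS12}. The new step is to analyze an implicit update on a sample of the current block, which lets us use classical symmetrization within a block while carrying one potential across blocks. For binary classes we use chaining over random covers, as Alon et al.\ \cite{ABD21} do for $M=0$. The covers are built from the one-inclusion graph \cite{HLW94}, which Livni and Singla \cite{LS26} also apply to subsamples of an adversarial sequence in a model with a preview. The new ingredient here is a graded one-inclusion theorem (Lemma~\ref{lem:graded}), which gives each hypothesis its own error budget.

Section~\ref{sec:setting} fixes the model and Section~\ref{sec:alg} presents the algorithm. The matching lower bound is in Section~\ref{sec:lower}, binary classes are treated in Section~\ref{sec:binary}, and Section~\ref{sec:disc} lists what remains open. Full proofs are in Appendix~\ref{app:proofs}.

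\section{Setting and Notation}\label{sec:setting}

\textbf{Online Prediction.} Let $\X$ be a nonempty set and $\Hc\subseteq[-1,1]^\X$ a nonempty class. Let $\W$ be the closed convex hull of $\Hc$ in the product topology, which is compact. The loss $\ell:\mathbb R\times\mathcal Y\to\mathbb R$ is convex and $1$-Lipschitz in its first argument. An oblivious adversary fixes examples $(x_1,y_1),\dots,(x_T,y_T)$.

\textbf{Local Permutations and Delay.} Before seeing any data, the learner draws a permutation $\sigma$ of $[T]$ with $|\sigma(i)-i|\le M$ for all $i$. Example $i$ is played in round $t=\sigma(i)$, and we write $f_t(w)=\ell(w(x_i),y_i)$. In round $t$ the learner chooses $w_t\in\W$, knowing $\sigma$ and the examples of rounds $1,\dots,t-\tau-1$. Its regret is
\[
\E\sum_{t=1}^Tf_t(w_t)-\inf_{h\in\Hc}\sum_{i=1}^T\ell(h(x_i),y_i).
\]
Unless stated otherwise, $\tau=0$. Throughout,
\[
0\le M<T,\qquad m=M+1,\qquad n=\lceil T/m\rceil,\qquad\text{so that}\quad T\le nm<2T.
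\]

We write $R(T,M,\tau)$ for the minimax regret under the absolute loss with labels $\pm1$, and $R(T,M)=R(T,M,0)$. This loss is $|w(x)-y|=1-yw(x)$. For a binary class it is twice the error probability of a randomized prediction. If $\Hc$ is a compact convex set of linear functionals, the game is online linear optimization with gradients in $\X\cup-\X$. Our upper bounds hold for every loss $\ell$ as above, so the characterization also holds for the absolute loss with labels in $[-1,1]$.

\textbf{Complexity with Limited Adaptivity.} Let $\epsilon_1,\dots,\epsilon_r$ be independent and uniform in $\{\pm1\}^s$. An \emph{$(r,s)$-tree} is a family of instances $x_{b,i}=x_{b,i}(\epsilon_1,\dots,\epsilon_{b-1})$, for $b\in[r]$ and $i\in[s]$. Define
\[
\Rad(r,s)=\sup_{(r,s)\text{-trees}}\ \E\sup_{h\in\Hc}\sum_{b=1}^r\sum_{i=1}^s\epsilon_{b,i}\,h(x_{b,i}).
\]
Thus $\Rad(1,T)$ is the worst-case classical Rademacher complexity and $\Rad(T,1)$ is the sequential one, both unnormalized. Also, $2\Rad(1,1)=\sup_{x,h,h'}|h(x)-h'(x)|\le2$.

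\section{Algorithm and Analysis}\label{sec:alg}

We first define the regularizers. Let $\Theta$ be the space of finitely supported functions $\theta:\X\to\mathbb R$, let $\delta_x$ be the indicator of $x$, and put $\ip{\theta,w}=\sum_x\theta(x)w(x)$. For a \emph{scale} $s\ge1$, set $\Phi^s_0(\theta)=\max_{w\in\W}\ip{\theta,w}$ and
\[
\Phi^s_{r+1}(\theta)=\sup_{x_1,\dots,x_s\in\X}\E\,\Phi^s_r\Big(\theta+2\sum_{i=1}^s\epsilon_i\delta_{x_i}\Big),
\qquad
\psi^s_r(w)=\sup_{\theta\in\Theta}\big\{\ip{\theta,w}-\Phi_r^s(\theta)\big\},
\]
where the $\epsilon_i$ are independent signs. Unrolling the recursion gives $\Phi^s_r(0)=2\Rad(r,s)$. The function $\psi_r^s$ is the regularizer for scale $s$ when $r$ blocks remain.

\subsection{The Multi-Scale Permuted Mirror Descent Algorithm}

The algorithm cuts the sequence into $n$ blocks of length $m$, the last possibly shorter, and shuffles them uniformly and independently. The \emph{rank} of an example is its position in its shuffled block. For each power of two $s<m$, one copy of mirror descent is responsible for ranks $s+1,\dots,2s$ of every block. It trains on an equal number of examples from the start of the current block, and keeps its dual vector from one block to the next. Rank $1$ has nothing to train on, and is handled by an ordinary adversarial learner.

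\begin{algorithm}[h]
\caption{Multi-Scale Permuted Mirror Descent}\label{alg:main}
\begin{algorithmic}
\STATE Shuffle each block. Set $\theta^s=0$ for every power of two $s<m$.
\FOR{each block $b=1,\dots,n$, of length $m_b$}
\STATE Predict on rank $1$ with the learner of Lemma~\ref{lem:first}.
\FOR{$s=1,2,4,\dots$ with $s<m_b$}
\STATE Let $k=\min\{s,m_b-s\}$, and let $F$ be the sum of the losses of ranks $1,\dots,k$.
\STATE Find $w\in\arg\min_{v\in\W}\{F(v)+\psi^s_{n-b}(v)-\ip{\theta^s,v}\}$.
\STATE Predict with $w$ on ranks $s+1,\dots,s+k$.
\STATE Take a subgradient $g$ of $F$ at $w$ for which $w$ also minimizes $\psi^s_{n-b}(v)-\ip{\theta^s-g,v}$ over $\W$.
\STATE Set $\theta^s\leftarrow\theta^s-g$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}\label{thm:upper}
For every class $\Hc\subseteq[-1,1]^\X$ and every convex $1$-Lipschitz loss, Algorithm~\ref{alg:main} is well defined and has regret at most $11\,\Rad(n,m)$.
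\end{theorem}

The proof is in Appendix~\ref{app:upper}. On its training examples, each copy plays a regularized leader that already includes the current loss. What it pays for is the gap between its test loss and its training loss. The two sets of examples are exchangeable, so symmetrization and contraction bound this gap by one step of the recursion defining $\Phi^s_r$. The steps telescope to $2\Rad(n,s)$. The sum over scales converges geometrically, because $\Rad(n,s)$ grows at least like $\sqrt s$.

\subsection{Handling Delayed Feedback}

Under delay, $\tau$ rounds must separate a training set from the predictions based on it. We fill those rounds with examples from the end of the previous block, whose predictors are already available.

\begin{theorem}\label{thm:delay}
Let $\tau\ge1$ and $M\ge4\tau\lceil\log_22\tau\rceil$. For every class and every convex $1$-Lipschitz loss, some learner has regret at most $66\,\Rad(n,m)+16\,\tau\,\Rad(1,1)$.
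\end{theorem}

For linear predictors and instances in the Euclidean unit ball, $\Rad(n,m)\le\sqrt{nm}$. For losses of the form $\ell(\ip{w,x},y)$ we thus get the stochastic rate $O(\sqrt T+\tau)$ with a window of order $\tau\log2\tau$. The bound of \cite{SS17} needs a window of order $\tau^2$ for this when $T\geq\tau^2$.

\section{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every class and every $\tau\ge0$,
\[
R(T,M,\tau)\ge\max\Big\{\tfrac16\Rad(n,m),\ \min\{T,\tau+1\}\,\Rad(1,1)\Big\}.
\]
The first bound holds even for a learner that may predict any value in $[-1,1]$, sees $x_1,\dots,x_{t+M}$ before round $t$, and builds $\sigma$ adaptively.
\end{theorem}

The adversary writes the batches of a tree into every third block and draws all labels at random. Later instances do reveal earlier labels. However, two unused blocks separate consecutive batches, so every example must be played before an instance that depends on its label comes into view. Appendix~\ref{app:lower} gives the details. Together with the upper bounds, this yields the characterization.

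\begin{corollary}\label{cor:main}
For every class, $\frac16\Rad(n,m)\le R(T,M)\le11\Rad(n,m)$. If $\tau\geq1$ and $M\ge4\tau\lceil\log_22\tau\rceil$, then $R(T,M,\tau)=\Theta\big(\Rad(n,m)+\tau\Rad(1,1)\big)$, with universal constants.
\end{corollary}

\section{Binary Classes}\label{sec:binary}

Let $V\subseteq\{\pm1\}^\X$ be nonempty. For a labeling $a$ of a finite set of instances, let $V_a$ be the members of $V$ that agree with $a$. The \emph{$r$-round Littlestone dimension} is defined by $L_0(V)=0$ and
\begin{equation}\label{eq:L}
L_r(V)=\sup_{S}\Big\{|S|+\min_{a\in\{\pm1\}^S}L_{r-1}(V_a)\Big\},
\end{equation}
where $S$ ranges over the finite sets shattered by $V$, including the empty set. We write $L_r=L_r(\Hc)$.

Equivalently, an \emph{$r$-round strategy} asks for the labels of $r$ sets in turn, each chosen using the earlier answers, in such a way that every sequence of answers is consistent with $\Hc$. Then $L_r$ is the supremum of the numbers of points that such a strategy can guarantee to ask. In particular,
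\begin{equation}\label{eq:sandwich}
L_1=\VC,\qquad\min\{r,\Ldim\}\le L_r\le\min\{r\cdot\VC,\ \Ldim\}.
\end{equation}

\subsection{The Minimax Regret}

\begin{theorem}\label{thm:binary}
Let $\Hc\subseteq\{\pm1\}^\X$ and $D=\min\{L_n,nm\}$. Then $\frac16\sqrt{nmD}\le\Rad(n,m)\le60\sqrt{nmD}$. Consequently, with universal constants,
\[
R(T,M)=\Theta\Big(\min\Big\{T,\sqrt{T\,L_{\lceil T/(M+1)\rceil}}\Big\}\Big).
\]
\end{theorem}

By \eqref{eq:sandwich}, the case $M=0$ is the optimal regret bound of Alon et al.\ \cite{ABD21}, and the case $M=T-1$ is the optimal VC rate. Our proof, in Appendix~\ref{app:binary}, uses neither result.

The main idea is to grade each labeling of a batch by how much it lowers the dimension. By \eqref{eq:L}, the labelings of grade at most $j$ have VC dimension at most $j$. We show that a single predictor then makes at most $j$ leave-one-out errors on every labeling of grade $j$, simultaneously for all $j$. Along the $n$ batches the grades sum to $L_n$. Hence revealing a random fraction $p$ of the labels lets us reconstruct all but $L_n/p$ of them in expectation. This gives a small cover at each scale, and chaining completes the proof.

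\subsection{Examples}

\textbf{Three regimes.} Fix a class with at least two members, and let constants depend on it. If $\Ldim<\infty$, the regret is $\Theta(\sqrt T)$ for every window. If $\VC=\infty$, it is $\Theta(T)$ for every window. In all other cases it is $\Theta(T/\sqrt{M+1})$, by \eqref{eq:sandwich}. Such a class has sublinear regret exactly when $M\to\infty$, and has regret $O(\sqrt T)$ exactly when $M=\Omega(T)$.

\textbf{Halfspaces.} For affine halfspaces in $\mathbb R^d$ we have $nd\le L_n\le n(d+1)$. For the lower bound, use $\mathrm{sign}(\ip{w,x}-1)$ and run one binary search on each coordinate axis. The regret is $\Theta(T\min\{1,\sqrt{d/m}\})$.

\textbf{Decision stumps.} Consider the functions $\mathrm{sign}(x_i-c)$ on $\mathbb R^d$. Here $L_n\ge\max\{n,\lfloor\log_2d\rfloor\}$. Conversely, take an $n$-round strategy, truncated so that it always asks exactly $D$ points. One coordinate labels $k$ points in at most $k+1$ ways. It is therefore consistent with at most $\max_{k_1+\dots+k_n=D}\prod_b(k_b+1)\le2^{n+D/2}$ of the $2^D$ answer sequences. So $D\le2(n+\log_2d)$, and
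\[
R(T,M)=\Theta\Big(\min\big\{T,\ \sqrt{T\log d}+T/\sqrt m\big\}\Big).
\]
Restarting in every block gives $T\sqrt{(\log d)/m}$, and ignoring the window gives linear regret.

\textbf{Every concave profile occurs.} Let $a_1\ge a_2\ge\cdots\ge0$ be integers with $a_1\geq1$, and put $k_i=|\{j:a_j\ge i\}|$ for $i\in[a_1]$. Take the product of $a_1$ threshold classes on disjoint lines, the $i$-th having $2^{k_i}$ members (all thresholds if $k_i=\infty$). A shattered set has at most one point on each line, and binary search is optimal on each line. Hence
\[
L_r=\sum_i\min\{r,k_i\}=a_1+\dots+a_r .
\]
For instance, the profiles $(d,\dots,d,0,\dots)$ and $(d,1,\dots,1,0,\dots)$ of total $d^2$ both have $\VC=d$ and $\Ldim=d^2$. Their values of $L_d$ are $d^2$ and $2d-1$. For $n=d$ and $T\ge d^2$, their regrets differ by a factor of order $\sqrt d$.

\subsection{Realizable Sequences}

Suppose now that some $h\in\Hc$ labels all the examples correctly. As is usual in this setting, the learner may see the current instance and output any label. The permutation is still chosen in advance. Let $\mathrm{Mist}(T,M)$ be the minimax expected number of mistakes.

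\begin{theorem}\label{thm:real}
Let $1\le d=\VC<\infty$ and $\lambda=\lceil\log_2(M+2)\rceil$. Then
\[
\frac1{150}\min\Big\{T,\frac{L_{n\lambda}}{\log_22d}\Big\}\le\mathrm{Mist}(T,M)\le4L_{n\lambda}.
\]
\end{theorem}

The number of rounds is now $n\lambda$. If the adversary repeats points with geometrically decreasing multiplicities, their first occurrences tend to keep their order after shuffling. Each new first occurrence costs the learner a constant. In the agnostic case this device is worth only a constant factor, because a point repeated $k$ times costs about $\sqrt k$. The proof is in Appendix~\ref{app:real}.

\section{Discussion}\label{sec:disc}

For the absolute loss and for linear losses, the value of a permutation window is now known for every class. Without delay, blind shuffling of blocks is optimal up to a constant, even among learners that inspect the window before reordering it.

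Several questions remain. Theorem~\ref{thm:real} leaves a gap of order $\log2d$. Theorem~\ref{thm:delay} does not cover windows smaller than $4\tau\lceil\log_22\tau\rceil$, and we do not claim that this threshold is the best possible. Our convex losses act on a scalar prediction, so they do not include all the convex functions allowed in \cite{SS17}, and curved losses may admit faster rates. Finally, the regularizers $\psi_r^s$ need not be efficiently computable.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Analysis of the Algorithm}\label{app:upper}

\begin{lemma}\label{lem:rad}
For all positive integers $r,s,k$:
\begin{enumerate}
\item[(a)] $\Rad(r,s)$ is nonnegative and nondecreasing in both arguments.
\item[(b)] $\Rad(r,ks)\le\Rad(kr,s)\le k\,\Rad(r,s)$.
\item[(c)] $\Rad(r,ks)\ge\sqrt{k/2}\,\Rad(r,s)$.
\item[(d)] $\sum_{j\ge0:\,2^j\le s}\Rad(r,2^j)\le4.5\,\Rad(r,s)$.
\end{enumerate}
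\end{lemma}

\begin{proof}
(a) Nonnegativity follows by fixing $h$. For monotonicity, pad a tree with a fixed instance and apply Jensen's inequality to the new signs.

(b) Every $(r,ks)$-tree is a $(kr,s)$-tree. For the second inequality, split the batches into $k$ consecutive groups and maximize over $h$ separately in each. Given the earlier signs, each group is an $(r,s)$-tree.

(c) Repeat every instance of an $(r,s)$-tree $k$ times. Let $Z_{b,i}$ be the sum of the $k$ signs of $x_{b,i}$. Let $\epsilon'_{b,i}$ be the sign of $Z_{b,i}$, with ties broken by the first of the $k$ signs, and descend the original tree according to $\epsilon'$. The $\epsilon'_{b,i}$ are independent uniform signs, and are independent of the $|Z_{b,i}|$. Apply Jensen's inequality to the $|Z_{b,i}|$, and use Khintchine's inequality $\E|Z_{b,i}|\ge\sqrt{k/2}$.

(d) By (a) and (c), the sum is at most $(1+\sum_{i\ge1}2^{(1-i)/2})\Rad(r,s)$.
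\end{proof}

We now fix a scale $s$ and drop it from the notation. By induction, $\Phi_r$ is convex and $\Phi_0\le\Phi_r\le\Phi_0+2rs$. Hence $\psi_r$ is convex, lower semicontinuous and bounded on $\W$. Moreover,
\begin{equation}\label{eq:dual}
\Phi_r(\theta)=\max_{w\in\W}\{\ip{\theta,w}-\psi_r(w)\}.
\end{equation}
The inequality ``$\ge$'' is the definition of $\psi_r$. Conversely, by the Hahn--Banach theorem the finite convex function $\Phi_r$ has a subgradient $w\in\mathbb R^\X$ at $\theta$, and this $w$ attains equality. The function $\ip{\cdot,w}-\Phi_0$ is then bounded above and positively homogeneous, so it is nonpositive. By separation, $w\in\W$.

We also need the contraction inequality (cf.\ \cite{LT91}) in the following form. If $A:\W\to\mathbb R$ is bounded and the $\phi_i$ are $1$-Lipschitz, then
\begin{equation}\label{eq:contr}
\E\sup_w\Big\{A(w)+2\sum_i\epsilon_i\phi_i(w(x_i))\Big\}\le\E\sup_w\Big\{A(w)+2\sum_i\epsilon_iw(x_i)\Big\}.
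\end{equation}
It suffices to treat one sign at a time, absorbing the other terms into $A$. The left side is then $\sup_{w,w'}\{\frac12A(w)+\frac12A(w')+\phi(w(x))-\phi(w'(x))\}$. Bound the last difference by $|w(x)-w'(x)|$, and remove the absolute value using the symmetry between $w$ and $w'$.

\begin{lemma}[One scale]\label{lem:scale}
Consider $N$ blocks, shuffled uniformly and independently. In block $b$, fix a set $J_b$ of $k_b\le s$ ranks, disjoint from $\{1,\dots,k_b\}$. Let $F_b$ be the total loss of ranks $1,\dots,k_b$, and $G_b$ the total loss of the ranks in $J_b$. Put $\theta_0=0$ and $A_b(w)=\ip{\theta_{b-1},w}-\psi_{N-b}(w)$. One can choose $w_b\in\arg\max_\W(A_b-F_b)$ and a subgradient $g_b\in\Theta$ of $F_b$ at $w_b$, such that $w_b$ also maximizes $A_b-\ip{g_b,\cdot}$. With $\theta_b=\theta_{b-1}-g_b$, every fixed $h\in\W$ satisfies
\[
\E\sum_{b=1}^N\big(G_b(w_b)-G_b(h)\big)\le2\Rad(N,s).
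\]
\end{lemma}

\begin{proof}
The maximizer exists by compactness and semicontinuity. Write $F_b(w)=\varphi(Pw)$, where $P$ evaluates $w$ at the $k_b$ training instances and $\varphi$ is finite and convex on $\mathbb R^{k_b}$. The function $\alpha(v)=\sup\{A_b(w):w\in\W,\ Pw=v\}$ is concave, and $Pw_b$ maximizes $\alpha-\varphi$. By the subdifferential sum rule, there is $c\in\partial\varphi(Pw_b)$ such that $Pw_b$ maximizes $\alpha-\ip{c,\cdot}$. Take $g_b=\sum_ic_i\delta_{x_i}$, where $x_i$ are the training instances. If $k_b=0$, take $g_b=0$.

By \eqref{eq:dual}, $\Phi_{N-b}(\theta_b)=A_b(w_b)-\ip{g_b,w_b}$. Since $F_b(w_b)-F_b(h)\le\ip{g_b,w_b-h}$, we get
\begin{equation}\label{eq:step}
G_b(w_b)-F_b(h)\le\sup_{w\in\W}\{A_b(w)+G_b(w)-F_b(w)\}-\Phi_{N-b}(\theta_b)-\ip{g_b,h}.
\end{equation}

Condition on the earlier blocks, which fixes $A_b$. Let $\ell_i(w)$ be the loss of rank $i$, and $\ell_i'(w)$ the loss of the $i$-th rank of $J_b$. Swapping any subset of these $k_b$ disjoint pairs preserves the law of the shuffle. Hence the expectation of the supremum in \eqref{eq:step} is
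\[
\E\sup_w\Big\{A_b+\sum_i\epsilon_i(\ell_i'-\ell_i)\Big\}
\le\tfrac12\E\sup_w\Big\{A_b+2\sum_i\epsilon_i\ell_i'\Big\}+\tfrac12\E\sup_w\Big\{A_b-2\sum_i\epsilon_i\ell_i\Big\}.
\]
By \eqref{eq:contr} and \eqref{eq:dual}, this is at most
\[
\sup_{x_1,\dots,x_{k_b}}\E\,\Phi_{N-b}\Big(\theta_{b-1}+2\sum_{i\le k_b}\epsilon_i\delta_{x_i}\Big)\le\Phi_{N-b+1}(\theta_{b-1}),
\]
where Jensen's inequality supplies the missing $s-k_b$ signs. Now sum \eqref{eq:step} over $b$, and use $\E F_b(h)=\E G_b(h)$. The total is at most
\[
\Phi_N(0)+\E\big[\ip{\theta_N,h}-\Phi_0(\theta_N)\big]\le\Phi_N(0)=2\Rad(N,s).\qedhere
\]
\end{proof}

The next lemma is the standard adversarial bound \cite{RST15,RSS12}. We include a proof, since $\X$ is an arbitrary set.

\begin{lemma}\label{lem:first}
In the ordinary online game with $N$ rounds, some deterministic learner with predictors in $\W$ has regret at most $2\Rad(N,1)$.
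\end{lemma}

\begin{proof}
Use scale $s=1$. We claim that for all $r$ and $\theta$, there is $w\in\W$ such that
\begin{equation}\label{eq:first}
\ip{g,w}+\Phi_r(\theta-g)\le\Phi_{r+1}(\theta)\qquad\text{for all }g=c\delta_x\text{ with }|c|\le1.
\end{equation}
Let $g$ have a finitely supported distribution. The expected left side is affine in this distribution, and affine and continuous in $w$ on the compact convex set $\W$. By the minimax theorem \cite{Fan53}, we may therefore choose $w$ after the distribution. Let $\bar g=\E g$, and let $g'$ be an independent copy of $g$. By \eqref{eq:dual} and convexity,
\begin{align*}
\min_{w\in\W}\ip{\bar g,w}+\E\Phi_r(\theta-g)&\le\E\Phi_r(\theta+\bar g-g)\le\E\Phi_r(\theta+\epsilon(g'-g))\\
&\le\E\Phi_r(\theta+2\epsilon g)\le\Phi_{r+1}(\theta).
\end{align*}
The last step uses that $c\mapsto\E\Phi_r(\theta+2\epsilon c\delta_x)$ is even and convex. This proves the claim.

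In round $b$, play the $w_b$ given by \eqref{eq:first} for $r=N-b$ and $\theta=\theta_{b-1}$, where $\theta_0=0$. Let $g_b=c_b\delta_{x_b}$ be a subgradient of the loss at $w_b$, and put $\theta_b=\theta_{b-1}-g_b$. Summing \eqref{eq:first} gives $\sum_b\ip{g_b,w_b-h}\le\sum_b\ip{g_b,w_b}+\Phi_0(\theta_N)\le\Phi_N(0)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

Shuffling moves an example by at most $m-1=M$ positions. The rank sets $\{1\}$ and $(s,2s]$, for $s=1,2,4,\dots$, partition each block, and each training set precedes the predictions based on it. By Lemmas~\ref{lem:scale}, \ref{lem:first} and \ref{lem:rad}, the expected regret against any fixed $h$ is at most
\[
2\Rad(n,1)+2\sum_{2^j<m}\Rad(n,2^j)\le11\Rad(n,m).
\]
The total loss of $h$ does not depend on $\sigma$, so taking the supremum over $h$ proves the theorem. \qed

\subsubsection{Proof of Theorem~\ref{thm:delay}}

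Let $K=\lceil\log_22\tau\rceil$ and $m'=\lceil M/2\rceil\ge2K\tau$. Shuffle blocks of length $m'$, the last possibly shorter. Since $3m'\ge m$, there are $N\le3n$ blocks.

Partition the ranks into groups. The group $\{1\}$ uses Lemma~\ref{lem:first}, and the group $\{2\}$ uses Lemma~\ref{lem:scale} with scale $1$. For every power of two $s$, each of the groups $(2s,3s]$ and $(3s,4s]$ uses its own copy of Lemma~\ref{lem:scale} with scale $s$. Call the $K$ scales $1,2,\dots,2^{K-1}$ \emph{small}. Note that $\tau\le2^{K-1}<2\tau$ and $2^{K-1}\le K\tau$.

Modify the order as follows. For each block $b\ge2$ and each small $s$ not exceeding its length, insert $\tau$ examples immediately after its rank $s$. Take these examples from the end of block $b-1$, keeping their relative order. They keep their ranks and groups. A moved example has rank greater than $m'/2$, so it is neither an insertion point nor a training example. This step changes each position by at most $K\tau$. The total displacement is therefore at most $m'-1+K\tau\le M$.

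We check that the feedback arrives in time. At a scale $s$ that is not small, at least $s\ge\tau$ rounds lie between ranks $s$ and $2s+1$. At a small scale, in a block $b\ge2$, the $\tau$ inserted examples lie between the training set and the group. Training sets of earlier blocks come earlier still. Likewise, rank $1$ of each block $b\ge2$ is followed by $\tau$ inserted examples before the next block begins.

Thus all the learners can be run, provided that those for rank $1$ and for the small scales skip the first block. The skipped rounds number at most $4\cdot2^{K-1}<8\tau$. On each of them we play any point of $\W$, at a cost of at most $2\Rad(1,1)$. By Lemma~\ref{lem:rad}, the other rounds cost at most
\[
4\Rad(N,1)+4\sum_{2^j\le m}\Rad(N,2^j)\le22\Rad(N,m)\le66\Rad(n,m).
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

There are $\lfloor T/m\rfloor\ge n/2$ complete blocks of length $m$. Among them, call blocks $1,4,7,\dots$ \emph{active}. Their number is $n'\ge n/6$.

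Fix an $(n',m)$-tree, and draw all $T$ labels independently and uniformly from $\{\pm1\}$. Fill the $b$-th active block with the $b$-th batch of the tree, evaluated at the labels of the earlier active blocks. Use one fixed instance everywhere else. All of this is done before the game, so the adversary is oblivious.

Fix an index $i$, the learner's random choices, and all labels other than $y_i$. Flipping $y_i$ changes only instances of index greater than $i+2M$. These remain invisible through round $i+M$, and example $i$ is played by that round. So the prediction on example $i$ does not depend on $y_i$, and its expected loss is $1$. The expected regret is therefore $\E\sup_h\sum_iy_ih(x_i)$.

By Jensen's inequality for the labels outside the active blocks, this is at least the value of the tree. Some fixed sequence does at least as well as the average. Taking the supremum over trees and using Lemma~\ref{lem:rad}, the worst-case regret is at least $\Rad(n',m)\ge\Rad(n,m)/6$.

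For the second bound, let all examples equal $(x,y)$, with $y$ a uniform sign. Since $w_t\in\W$, the regret of each round is nonnegative. In each of the first $\min\{T,\tau+1\}$ rounds, its expectation is $\E\sup_hyh(x)$. Take the supremum over $x$. \qed

\subsection{Analysis of Binary Classes}\label{app:binary}

\begin{lemma}\label{lem:dim}
(a) $L_r(V)$ is nondecreasing in $r$ and in $V$, and $L_{r+r'}(V)\le L_r(V)+L_{r'}(V)$.

(b) For $r,s\ge1$, some $r$-round strategy asks at most $s$ points per round, and always asks at least $\min\{L_{\lceil r/2\rceil},rs/2\}$ points in total.
\end{lemma}

\begin{proof}
(a) Monotonicity in $r$ follows by taking $S=\emptyset$, and monotonicity in $V$ follows by induction. For subadditivity, induct on $r$ and use $L_{r-1+r'}(V_a)\le L_{r-1}(V_a)+L_{r'}(V)$ in \eqref{eq:L}.

(b) Take a $\lceil r/2\rceil$-round strategy that asks at least $\min\{L_{\lceil r/2\rceil},rs\}$ points. Ask each of its sets in pieces of size $s$, the last piece possibly shorter, and stop after $r$ pieces. If the strategy has not finished by then, at most $\lceil r/2\rceil-1$ pieces were short. So at least $r/2$ pieces were full.
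\end{proof}

The \emph{one-inclusion graph} of $A\subseteq\{\pm1\}^U$ joins two members of $A$ when they differ in exactly one coordinate. For constant $\gamma$, the following is the orientation theorem of \cite{HLW94}.

\begin{lemma}[Graded one-inclusion theorem]\label{lem:graded}
Let $U$ be finite, $A\subseteq\{\pm1\}^U$ and $\gamma:A\to\{0,1,2,\dots\}$. Suppose that $\{a\in A:\gamma(a)\le j\}$ has VC dimension at most $j$ for every $j$. Then the one-inclusion graph of $A$ has an orientation in which every vertex $a$ has out-degree at most $\gamma(a)$.
\end{lemma}

\begin{proof}
Let $e(B)$ be the number of edges inside $B$. We first show that
\begin{equation}\label{eq:hall}
e(B)\le\sum_{a\in B}\gamma(a)\qquad\text{for every }B\subseteq A.
\end{equation}
Shifting a set in coordinate $u$ changes a $+1$ in that coordinate to $-1$ whenever the resulting vector is not already in the set. Shifting preserves cardinality, does not increase the VC dimension, and does not decrease the number of edges \cite{Hau95}. It also preserves inclusion between sets. Indeed, on each pair of vectors that differ only at $u$, the result depends only on how many of the two are present, and is monotone in that number.

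Let $B_j=\{a\in B:\gamma(a)\le j\}$, so that $\emptyset=B_{-1}\subseteq B_0\subseteq\dots\subseteq B_J=B$ for some $J$. Shift all these sets simultaneously, one coordinate at a time, until no shift changes any of them. This terminates, because each change lowers the total number of $+1$ entries. The resulting sets $B_j^*$ are nested and downward closed.

Let $|a|$ be the number of $+1$ entries of $a$. If $a\in B_j^*$, then $B_j^*$ shatters those coordinates, so $|a|\le j$. Counting each edge at its upper endpoint,
\[
e(B)\le e(B_J^*)=\sum_{a\in B_J^*}|a|\le\sum_{j=0}^Jj\big(|B_j|-|B_{j-1}|\big)=\sum_{a\in B}\gamma(a).
\]

Now make $\gamma(a)$ copies of each vertex $a$. By \eqref{eq:hall}, applied to the endpoints of any set of edges, Hall's condition holds for matching every edge to a copy of one of its endpoints. Orient each edge away from its matched endpoint.
\end{proof}

Let $r\ge1$ and $L_r(V)<\infty$. The \emph{grade} of a labeling $a$ consistent with $V$ is
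\[
\gamma_{V,r}(a)=L_r(V)-L_{r-1}(V_a)\ge0 .
\]

\begin{lemma}\label{lem:pred}
(a) For a finite $U\subseteq\X$, the labelings in $V|_U$ of grade at most $j$ have VC dimension at most $j$.

(b) There is a predictor $\mathsf P_{V,r}(a,x)\in\{\pm1\}$, which agrees with $a$ on the domain of $a$, with the following property. For all $h\in V$ and $x_1,\dots,x_k\in\X$, not necessarily distinct,
\[
\big|\{i:\mathsf P_{V,r}(h|_{\{x_l:\,l\ne i\}},x_i)\ne h(x_i)\}\big|\le\gamma_{V,r}(h|_{\{x_1,\dots,x_k\}}).
\]
\end{lemma}

\begin{proof}
(a) Suppose these labelings shatter $S\subseteq U$. By monotonicity, every labeling $a$ of $S$ has $L_{r-1}(V_a)\ge L_r(V)-j$. Then \eqref{eq:L} gives $L_r(V)\ge|S|+L_r(V)-j$.

(b) For every finite $U$, fix an orientation for $V|_U$ given by Lemma~\ref{lem:graded}. Let $a$ be a labeling of $S$ consistent with $V$. If $a$ has only one extension in $V|_{S\cup\{x\}}$, predict according to it. Otherwise its two extensions form an edge, and we predict according to the head. The mistakes counted in the statement correspond to distinct edges leaving $h|_{\{x_1,\dots,x_k\}}$.
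\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:binary}}

Write $T'=nm$. If $D=0$, then $\Hc$ has one member and $\Rad(n,m)=0$. So assume $D\ge1$.

\textbf{Lower bound.} An $r$-round strategy that asks at most $s$ points per round, and at least $D$ in total, shows that $\Rad(r,s)\ge D$. To see this, pad each round to $s$ instances, and use the signs of the asked points as answers. Choose $h$ consistent with the answers, as a function of the answers alone. Given the answers, the padding signs have mean zero.

Suppose $D\ge n$. Let $s=\lceil D/n\rceil\le m$ and $k=\lfloor m/s\rfloor\ge T'/(4D)$. Lemma~\ref{lem:dim}(b) gives $\Rad(2n,s)\ge D$. By Lemma~\ref{lem:rad},
\[
\Rad(n,m)\ge\tfrac12\Rad(2n,ks)\ge\tfrac12\sqrt{k/2}\,D\ge\sqrt{T'D/32}.
\]
Suppose instead $D<n$, and let $q=\lfloor n/D\rfloor\ge n/(2D)$. Since $D\le\Ldim$, we have $\Rad(D,1)\ge D$. Hence
\[
\Rad(n,m)\ge\Rad(D,qm)\ge\sqrt{qm/2}\,D\ge\sqrt{T'D/4}.
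\]

\textbf{Upper bound: the covers.} Since $\Rad(n,m)\le T'$, we may assume $D=L_n<T'$. Fix an $(n,m)$-tree. Call a vector $v=(v_{b,i})$ of functions of $\epsilon$ \emph{predictable} if $v_{b,i}$ depends only on $\epsilon_1,\dots,\epsilon_{b-1}$.

Let $I\subseteq[n]\times[m]$ contain each position independently with probability $p$, independently of $\epsilon$. Let $I_b\subseteq[m]$ be its part in batch $b$. A \emph{code} assigns integers $(j_b,\alpha_b)$ to each $b$ with $I_b\ne\emptyset$, such that
\[
j_b\ge0,\qquad\sum_bj_b\le D,\qquad1\le\alpha_b\le\binom{|I_b|}{\le j_b}:=\sum_{i\le j_b}\binom{|I_b|}{i}.
\]
The set $\mathcal C$ of codes depends only on $I$. For $0<u\le1/2$,
\begin{equation}\label{eq:count}
|\mathcal C|\le u^{-D}\prod_{b:I_b\ne\emptyset}\ \sum_{j\ge0}\binom{|I_b|}{\le j}u^j
=u^{-D}\prod_{b:I_b\ne\emptyset}\frac{(1+u)^{|I_b|}}{1-u}\le u^{-D}e^{3u|I|}.
\end{equation}

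Given $I$, a code defines a predictable vector as follows. Start with $V_0=\Hc$. In batch $b$, let $S_b=\{x_{b,i}:i\in I_b\}$. If $I_b$ is empty, let $a$ be the empty labeling. Otherwise, list lexicographically the labelings in $V_{b-1}|_{S_b}$ whose grade $\gamma_{V_{b-1},n-b+1}$ is at most $j_b$, and let $a$ be the $\alpha_b$-th. If the list is too short, let $a$ be the first labeling in $V_{b-1}|_{S_b}$. Put
\[
v_{b,i}=\mathsf P_{V_{b-1},n-b+1}(a,x_{b,i}),\qquad V_b=(V_{b-1})_a .
\]
This uses only the instances of batches $1,\dots,b$, so $v$ is predictable.

Now fix $\epsilon$ and $h\in\Hc$, and take $a=h|_{S_b}$ in every batch. The grades $j_b=L_{n-b+1}(V_{b-1})-L_{n-b}(V_b)$ are nonnegative and sum to $D$. By Lemma~\ref{lem:pred}(a) and the Sauer--Shelah lemma, the list in batch $b$ has at most $\binom{|I_b|}{\le j_b}$ entries. So some code makes exactly these choices. Call its vector the \emph{approximation of $h$}.

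To bound its errors, condition on $I_1,\dots,I_{b-1}$. For $i\notin J$, let $\mathrm{err}(i,J)$ indicate that $\mathsf P_{V_{b-1},n-b+1}$ errs at position $i$ when given the labels of $h$ at the positions $J$. Since $\Pr[I_b=J]=\frac{1-p}p\Pr[I_b=J\cup\{i\}]$, Lemma~\ref{lem:pred}(b) gives
\[
\E\sum_{i\notin I_b}\mathrm{err}(i,I_b)=\frac{1-p}p\,\E\sum_{i\in I_b}\mathrm{err}(i,I_b\setminus\{i\})\le\frac{1-p}p\,\E j_b .
\]
There are no errors at sampled positions. So, in expectation over $I$, the approximation differs from $h$ in at most $D(1-p)/p$ positions.

\textbf{Upper bound: chaining.} For each $\epsilon$, fix a maximizer $h^*$ of $\sum_{b,i}\epsilon_{b,i}h(x_{b,i})$, and let $v^*=(h^*(x_{b,i}))$. For $k\ge1$ let $p_k=\min\{1,2^kD/T'\}$, and let $K$ be the first $k$ with $p_k=1$. For each $k\le K$, draw a sample of rate $p_k$, independently of $\epsilon$. Let $\mathcal C_k$ be its set of codes, and $v^k$ the corresponding approximation of $h^*$. Put $v^0=0$, represented by a set $\mathcal C_0$ with one code.

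Then $v^K=v^*$. The error bound, and \eqref{eq:count} with $u=2^{-k}$, give
\[
\E\|v^k-v^*\|_2^2\le4\cdot2^{-k}T',\qquad\E\ln|\mathcal C_k|\le(k+3)D.
\]
Both bounds also hold trivially for $k=0$. In particular, $\E\|v^k-v^{k-1}\|_2^2\le24\cdot2^{-k}T'$.

Every predictable $z$ satisfies $\E\exp(\eta\ip{\epsilon,z}-\frac{\eta^2}2\|z\|_2^2)\le1$ for $\eta>0$, because $\cosh t\le e^{t^2/2}$. Given the samples, $v^k-v^{k-1}$ is the value of one of at most $|\mathcal C_k||\mathcal C_{k-1}|$ predictable vectors. Bound the maximum of the exponentials by their sum, apply Jensen's inequality, and average over the samples. This yields
\[
\E\ip{\epsilon,v^k-v^{k-1}}\le\frac{(2k+5)D}\eta+12\,\eta\,2^{-k}T'.
\]
Optimizing $\eta$ for each $k$ and summing,
\[
\E\ip{\epsilon,v^*}\le\sqrt{T'D}\sum_{k\ge1}\sqrt{48(2k+5)2^{-k}}\le60\sqrt{T'D}.
\]
The statement about $R(T,M)$ follows from Corollary~\ref{cor:main} and $T\le T'<2T$. \qed

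\subsection{Proof of Theorem~\ref{thm:real}}\label{app:real}

\textbf{Upper bound.} Shuffle the $n$ blocks. Divide each into $\lambda$ phases, consisting of the ranks in $[2^k,2^{k+1})$ for $0\le k<\lambda$. Number all phases $e=1,\dots,r$ in order, where $r=n\lambda$; some may be empty. Let $V_e$ be the hypotheses consistent with phases $1,\dots,e$, and put $\phi_e=L_{r-e}(V_e)$. Then $L_r=\phi_0\ge\phi_1\ge\dots\ge\phi_r=0$.

If phase $e$ has $k=0$, predict with $\mathsf P_{V_{e-1},r-e+1}$ and the empty labeling. By Lemma~\ref{lem:pred}(b), the number of mistakes is at most $\phi_{e-1}-\phi_e$.

If $k\ge1$, predict on rank $t$ with $\mathsf P_{V_{e-2},r-e+2}$, given the examples of ranks $2^{k-1},\dots,t-1$ of the current block. Condition on phases $1,\dots,e-2$ and on the set of examples occupying ranks $2^{k-1},\dots,t$. There are more than $2^{k-1}$ of these examples, and their order is uniform. By monotonicity, the grade of their labeling is at most $\phi_{e-2}-\phi_e$. By Lemma~\ref{lem:pred}(b), the unconditional probability of a mistake is therefore at most $2^{1-k}\E[\phi_{e-2}-\phi_e]$. The phase has at most $2^k$ rounds, so it contributes at most $2\E[\phi_{e-2}-\phi_e]$.

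Summing over all phases gives at most $4\phi_0=4L_{n\lambda}$.

\textbf{Lower bound.} We use the $n'\ge n/6$ active blocks of Appendix~\ref{app:lower}. Under any allowed permutation, each active block is played completely before the next one begins. Let $q,s\ge1$ be integers with
\begin{equation}\label{eq:fit}
s\sum_{l=1}^q(2s)^{q-l}\le m.
\end{equation}
Take an $n'q$-round strategy that asks at most $s$ points per round and at least $Q\ge1$ in total. Answer it with independent uniform signs. We show that $\mathrm{Mist}(T,M)\ge Q/6$.

Each active block holds $q$ consecutive rounds of the strategy. For $l\in[q]$ and $i\in[s]$, it has a \emph{slot} $(l,i)$ consisting of $(2s)^{q-l}$ positions. The slots are disjoint, and are placed uniformly at random in the block, independently of the answers. If the $l$-th round held by the block has an $i$-th point, fill the slot with copies of that point and its answer, and call the slot \emph{used}. Fill all remaining positions of the sequence with the very first point the strategy asks, together with its answer. The resulting sequence is realizable.

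Fix $\sigma$ and a slot $(l,i)$. The slots of the same block with first index greater than $l$ occupy at most $s\sum_{l'>l}(2s)^{q-l'}\le(2s)^{q-l}$ positions. So with probability at least $1/2$, independently of the answers, some position of slot $(l,i)$ is played before all of theirs.

Suppose this happens, the slot is used, and it does not hold the very first point. When the slot is first played, nothing the learner has seen depends on its answer. Whether it is used depends only on the answers of earlier rounds. The learner therefore errs there with conditional probability $1/2$. Summing over slots, the expected number of mistakes is at least $(Q-1)/4$. Also $\mathrm{Mist}(T,M)\ge1/2$, since $d\ge1$. Together these give $\mathrm{Mist}(T,M)\ge Q/6$.

It remains to choose the parameters. Note that $\lambda\le1+\log_2m$.

If $m\ge2d$, take $s=d$ and $q=\lfloor\log_2m/\log_22d\rfloor$. The left side of \eqref{eq:fit} is at most $(2d)^q\le m$. No strategy asks more than $d$ points in a round, so we may take $Q=L_{n'q}$. Here $\lambda\le4q\log_22d$, so $n\lambda\le24\,n'q\log_22d$. Subadditivity gives $L_{n\lambda}\le25\,Q\log_22d$.

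If $m<2d$, take $q=1$ and $s=m$. Lemma~\ref{lem:dim}(b) gives $Q\ge\min\{L_{\lceil n'/2\rceil},T/12\}$. Here $\lambda\le2\log_22d$, so $n\lambda\le24\lceil n'/2\rceil\log_22d$. Subadditivity gives $L_{n\lambda}\le25\,L_{\lceil n'/2\rceil}\log_22d$.

In both cases $Q\ge\frac1{25}\min\{T,L_{n\lambda}/\log_22d\}$, which proves the theorem. \qed

\end{document}
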